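\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{Asymptotically Tight Deterministic Bounds for\\ Online Routing with Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A circuit switch in a data center transmits along one matching at a time and loses $\delta$ time steps whenever the matching changes. In online circuit switch scheduling, demands arrive during a window of $W$ steps and the goal is to send as much data as possible. Schwartz, Singh and Yazdanbod allowed the algorithm $O(\delta/\epsilon)$ extra steps. They obtained a competitive ratio of $(e-1)/(2e-1)-\epsilon$ in polynomial time, and of $1/2-\epsilon$ with unlimited computation.

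We show that $1/2$ is the limit for deterministic algorithms. For $\delta\ge1$ and extra time $\Delta\le W$, the best deterministic ratio is $(W+\Delta)/(2W)+o(1)$ as $\Delta/\delta\to\infty$. Here demands may be fractional; for integral demands we also need $\delta\to\infty$. The ratio $1/2-\epsilon$ is attainable in polynomial time with extra time only $O(\delta/\sqrt{\epsilon})$. With fractional demands and $\Delta+\delta=o(W)$, even randomized algorithms cannot exceed $3/4+o(1)$. Finally, for $\delta=0$ and integral demands, the known bound of $1/2$ for the greedy algorithm is not tight: its ratio under worst-case tie-breaking lies between $9/17$ and $2-\sqrt2$.
\end{abstract}

\section{Introduction}
Optical and wireless circuit switches let a data center adapt its network to its traffic. At any moment such a switch connects senders to receivers by a matching. Changing the matching is slow, and no data moves while the change takes place. A scheduler must therefore weigh the benefit of a better matching against the time needed to set it up~\cite{VAV}.

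Schwartz, Singh and Yazdanbod~\cite{SSY} studied this problem when the traffic is revealed over time. In the \emph{online circuit switch scheduling problem}, a demand matrix arrives in each of $W$ steps, every change of matching takes $\delta$ steps, and the objective is the total amount of data sent. They observed that no constant competitive ratio is possible if the algorithm must also stop at time $W$. They therefore gave it a window of $W+\Delta$, while the optimum keeps the window $W$. We call $\Delta$ the \emph{extra time}.

With $\Delta=O(\delta/\epsilon)$, their reduction to the offline problem gives the ratio $\frac{e-1}{2e-1}-\epsilon\approx0.387$ in polynomial time. With an exact offline solver it gives a deterministic algorithm of ratio $\frac12-\epsilon$. For $\delta=0$ they showed that sending a maximum matching in every step is $\frac12$-competitive. Their impossibility result no longer applies once $\Delta\ge\delta$, so it leaves open how far these guarantees can be improved.

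\subsection{Our Results and Contributions}
Our main result determines, asymptotically, the best deterministic ratio as a function of the extra time. Demands are nonnegative reals unless we say that they are integral. We begin with the impossibility result, which makes no assumption on running time.

\begin{theorem}\label{thm:det}
Let $\delta\ge1$ and $W\ge\delta+2$. Even with a single sender, no deterministic algorithm with extra time $\Delta$ has a competitive ratio larger than
\[
\frac{W+\Delta+2(\delta+1)}{2(W-\delta-1)}.
\]
For integral demands the same holds with the bound multiplied by $\frac{\delta+2}{\delta+1}$.
\end{theorem}

Demand never expires in this problem, so the adversary cannot withdraw an option that the algorithm has passed over. Instead, it adds demand to each edge that the algorithm has just left. The optimum waits for the last addition and collects everything on that edge with a single switch.

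The next theorem shows that this bound can be met.

\begin{theorem}\label{thm:alg}
Let $\delta\ge1$ and let $k\ge9$ be an integer.
\begin{enumerate}
\item[(i)] There is a deterministic polynomial time algorithm with extra time $25k\delta$ and competitive ratio $\frac12-\frac{3}{2k^2}$.
\item[(ii)] If $(25k+1)\delta\le\Delta\le W$, there is a deterministic algorithm with extra time $\Delta$ and competitive ratio $\frac{W+\Delta-(25k+1)\delta}{2W}-\frac{3}{2k^2}$. It solves one offline instance exactly.
\end{enumerate}
\end{theorem}

Part (i) improves both criteria of the polynomial time result of~\cite{SSY}. The ratio rises to $\frac12-\epsilon$, and the extra time falls to $O(\delta/\sqrt\epsilon)$. The algorithm is greedy, but it slightly overvalues the first half of a large backlog and undervalues the second half. Taking $k=\lfloor\sqrt{\Delta/\delta}\rfloor$ in part (ii) and comparing with Theorem~\ref{thm:det} gives the tradeoff.

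\begin{corollary}\label{cor:main}
For $\delta\ge1$ and $\Delta\le W$, the best competitive ratio of a deterministic algorithm with unlimited computation is
\[
\frac{W+\Delta}{2W}+o(1)\qquad\text{as }\Delta/\delta\to\infty .
\]
The same holds for integral demands if in addition $\delta\to\infty$.
\end{corollary}

Thus, for $\delta=o(W)$, any constant improvement over $\frac12$ costs a deterministic algorithm extra time proportional to $W$. A different instance limits randomized algorithms.

\begin{theorem}\label{thm:rand}
Let $\delta\ge1$, and let $m\ge1$ be an integer with $W\ge4^m(\Delta+\delta+1)$. With fractional demands and a single sender, no randomized algorithm with extra time $\Delta$ has a competitive ratio larger than $\frac34+\frac{3}{2(m+1)}$ against an oblivious adversary.
\end{theorem}

For integral demands, Theorem~\ref{thm:det} approaches $\frac12$ only as $\delta$ grows. Some condition on $\delta$ is necessary, because without delays the greedy algorithm of~\cite{SSY} already beats $\frac12$.

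\begin{theorem}\label{thm:zero}
Let $\delta=\Delta=0$ and let the demands be integral. The algorithm that sends a maximum matching of the pending edges in every step is $\frac9{17}$-competitive, however ties are broken. For every $\epsilon>0$ there are an input and a way of breaking ties for which it sends at most a $2-\sqrt2+\epsilon$ fraction of the optimum.
\end{theorem}

These two constants are about $0.529$ and $0.586$. We do not close the gap between them, and we do not claim that Theorem~\ref{thm:rand} or the extra time $O(\delta/\sqrt\epsilon)$ is optimal.

\subsection{Related Work}
Venkatakrishnan et al.~\cite{VAV} introduced the offline problem and the greedy rule that maximizes data sent per unit of time. Schwartz et al.~\cite{SSY} gave a $(1-1/e-\epsilon)$-approximation for it, along with the online results above. We know of no earlier impossibility result for their online problem that applies when $\Delta\ge\delta$. The factor $\frac12$ itself is the classical guarantee of the locally greedy algorithm for submodular maximization~\cite{FNW}.

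With one sender and small demands, the switch acts like a broadcast server, for which one transmission satisfies all waiting requests for a page. Kim and Chwa~\cite{KC} studied online throughput in that setting, with an individual deadline for each request. Requesting a page again after it has been broadcast is a standard move in lower bounds for broadcasting (see, e.g.,~\cite{KPV}), and the proof of Theorem~\ref{thm:det} borrows it. In our setting there is only one deadline, and the algorithm may overrun it. Azar and Vardi~\cite{AV} consider switching times together with individual deadlines at a single output port. Flow time objectives without switching delays are treated in~\cite{DM,JRS}.

Several of our tools come from online matching. Nested random sets, as in Theorem~\ref{thm:rand}, go back to Karp et al.~\cite{KVV}. Discounting a budget as it is used is the idea of Mehta et al.~\cite{MSVV}, and our accounting follows the primal-dual view of Buchbinder et al.~\cite{BJN}. Gamlath et al.~\cite{GKMSW} proved that $\frac12$ is optimal for building one matching irrevocably from arriving edges. In Theorem~\ref{thm:zero}, by contrast, edges may wait and every step has a new matching.

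\section{Preliminaries}
We use the discrete time model of~\cite{SSY}. The senders $A$ and the receivers $B$ form a complete bipartite graph. At the start of step $t\in\{1,\dots,W\}$, a matrix $D_t\in\mathbb{R}_+^{A\times B}$ of new data is revealed. Data that has arrived and has not been sent is \emph{pending}. The parameters $W$, $\delta$ and $\Delta$ are integers known to the algorithm.

\begin{definition}
A \emph{configuration} $(M,\alpha)$ consists of a matching $M$ and a positive integer $\alpha$. It occupies $\delta$ steps of set-up followed by $\alpha$ steps of transmission. In a step of transmission, each edge of $M$ may send up to one unit of its pending data.
\end{definition}

\begin{definition}
A \emph{schedule} for the window $T$ is a sequence of configurations occupying disjoint intervals of $\{1,\dots,T\}$. The total data sent by a schedule $\cS$ is denoted by $f(\cS)$.
\end{definition}

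Throughout, $\cO$ is an optimal schedule for the window $W$, chosen with knowledge of the whole input, and $\cS$ is the algorithm's schedule for the window $W+\Delta$. The algorithm has competitive ratio $c$ if $\mathbb{E}[f(\cS)]\ge c\,f(\cO)$ on every input. Polynomial time means polynomial in the input size and the number of steps.

Our lower bounds allow the algorithm to choose $M$ at the end of the set-up and to decide online when a configuration ends. Our algorithms need neither freedom.

\section{Lower Bounds for the Online Problem}
This section contains the proofs of Theorems~\ref{thm:det} and~\ref{thm:rand}. Both instances have one sender and $N$ receivers. Put $p=\delta+1$. A matching has at most one edge, so transmissions on different edges are at least $p$ steps apart. For $1\le j\le N$, \emph{slot} $j$ consists of the steps $(j-1)p+1,\dots,jp$. A slot holds one configuration with $\alpha=1$, which transmits in the slot's last step.

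\subsection{Deterministic Algorithms}
\begin{proof}[Proof of Theorem~\ref{thm:det}]
For fractional demands let $N=\lfloor W/p\rfloor$ and $\lambda=1/(N+1)$. For integral demands let $N=\lfloor W/(p+1)\rfloor$ and $\lambda=1$. In step $1$, every edge receives demand $\lambda$.

List the steps in which the algorithm sends a positive amount. A \emph{visit} is a maximal run of consecutive entries of this list that use the same edge. Let visit $i$ use edge $e_i$ and begin in step $s_i$, so that $s_{i+1}\ge s_i+p$. Whenever $s_{i+1}<Np$, the adversary \emph{refills} $e_i$ by adding demand $\lambda$ to it in step $s_{i+1}+1$. Since the algorithm is deterministic, this rule defines a fixed input.

Let $q$ be the number of refills. They occur by step $Np$ and are at least $p$ steps apart. Hence each slot contains at most one of them, and $q\le N$.

\begin{lemma}\label{lem:all}
The optimum sends all the demand, that is, $f(\cO)=\lambda(N+q)$.
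\end{lemma}
\begin{proof}
Assign every refilled edge to the slot containing its last refill. These slots are distinct. Assign the remaining edges bijectively to the remaining slots. Each edge has then received all its demand by the time its slot transmits. In the fractional case this demand is at most $(q+1)\lambda\le1$, so one step sends it.

In the integral case, lengthen the configuration of each edge by its number of refills, and postpone later configurations accordingly. No transmission starts earlier than before, and the schedule ends by step $Np+q\le N(p+1)\le W$.
\end{proof}

We now bound the algorithm. By the end of its $j$th visit to an edge, at most $j\lambda$ data has arrived on that edge. So $f(\cS)$ is at most $\lambda$ times the number of visits. At most $q+1$ visits begin before step $Np$, and at most $1+(W+\Delta-Np)/p$ begin from that step on. With $b=2+(W+\Delta)/p-N$, Lemma~\ref{lem:all} gives
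\[
\frac{f(\cS)}{f(\cO)}\le\min\Big\{1,\frac{q+b}{q+N}\Big\}\le\frac{N+b}{2N}=\frac{W+\Delta+2p}{2Np}.
\]
The second inequality is immediate if $b\ge N$. Otherwise $(q+b)/(q+N)$ increases with $q$, and $q\le N$. Finally, $Np\ge W-p$ in the fractional case and $Np\ge(W-p)\,p/(p+1)$ in the integral case.
\end{proof}

\subsection{Randomized Algorithms}
An oblivious adversary cannot see which edges were served, so it adds demand to random edges. We compare each transmission with a fee, chosen so that serving an edge early and postponing it are equally good in expectation.

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Let $N$ be the largest multiple of $2^m$ with $Np\le W$. We measure data in multiples of $2^{-m}$, so one step can send an amount $2^m$. Let $E_1$ be the set of all $N$ edges. For $1\le i<m$, let $E_{i+1}$ be a uniformly random half of $E_i$, and let $E_{m+1}=\emptyset$. Divide the slots into $m$ consecutive phases, where phase $i$ has $n_i=|E_i\setminus E_{i+1}|$ slots. Thus $n_i=N/2^i$ for $i<m$, and $n_m=N/2^{m-1}$.

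At the start of phase $i$, the total demand that has arrived on each edge of $E_i$ is raised to $2^i$. The optimum serves $E_i\setminus E_{i+1}$ in phase $i$ and sends everything, so
\[
f(\cO)=\sum_{i=1}^m2^in_i=(m+1)N .
\]

For the algorithm, extend phase $m$ to step $W+\Delta$. Let $x_{e,i}$ indicate that it sends data on $e$ in phase $i$, and define the fee $F_e=\sum_i2^{i-2}x_{e,i}$. It uses at most $n_i$ edges in phase $i<m$, and at most $n_m+u$ edges in phase $m$, where $u=\lceil(W+\Delta-Np)/p\rceil$. With $y=1+\Delta/p$ we have $u\le2^m+y\le2^{m+1}y$ and $N\ge W/(2p)\ge2^{2m-1}y$. Hence $2^{m-2}u\le N$, and
\begin{equation}\label{eq:fees}
\sum_eF_e\le\tfrac14f(\cO)+N .
\end{equation}

Fix an edge $e$. Let $J$ be the largest index with $e\in E_J$, and let $Y_e$ be the data that the algorithm sends on $e$. Then
\begin{equation}\label{eq:surplus}
Y_e-F_e\le2^{J-1}+\sum_{i=1}^m x_{e,i}\big(2^{i-1}\mathbf 1[J=i]-2^{i-2}\mathbf 1[J\ge i]\big).
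\end{equation}
Indeed, if $x_{e,J}=1$, this follows from $Y_e\le2^J$. If $x_{e,J}=0$ and $e$ is served in a later phase, then $Y_e\le2^J$ and that phase adds at least $2^{J-1}$ to $F_e$. In the remaining case $Y_e\le2^{J-1}$.

The variable $x_{e,i}$ is determined by $E_1,\dots,E_i$ and the algorithm's random choices. Given these, an edge of $E_i$ has $J=i$ with probability $\frac12$ when $i<m$. So the terms with $i<m$ in~\eqref{eq:surplus} have expectation zero. Summed over all edges, the terms with $i=m$ contribute at most $2^{m-2}n_m=N/2$, and the terms $2^{J-1}$ contribute $\frac12f(\cO)$. Adding~\eqref{eq:fees} gives
\[
\mathbb{E}[f(\cS)]\le\tfrac34f(\cO)+\tfrac32N=\Big(\frac34+\frac{3}{2(m+1)}\Big)f(\cO).
\]
The same inequality then holds for some fixed choice of the sets $E_i$.
\end{proof}

\section{Greedy Algorithms for the Online Problem}
We turn to Theorems~\ref{thm:zero} and~\ref{thm:alg}. In both guarantees, the data sent by the optimum is paid for partly by a credit attached to the data, and partly by a charge for the time at which it is sent. We start with the case $\delta=0$.

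\subsection{Without Configuration Delay}
Here each unit of demand is an edge of a bipartite multigraph. Let $G_t$ be the multigraph of edges pending for the algorithm in step $t$, and let $M_t$ be the maximum matching of $G_t$ that it sends. The following two lemmas together prove Theorem~\ref{thm:zero}.

\begin{lemma}
$f(\cO)\le\frac{17}{9}\sum_t|M_t|$.
\end{lemma}
\begin{proof}
By K\H{o}nig's theorem, $G_t$ has a vertex cover $C_t$ of size $|M_t|$. Every edge of $M_t$ has exactly one endpoint in $C_t$, which we call its \emph{owner}, and every vertex of $C_t$ owns one edge of $M_t$. The gain over $\frac12$ comes from the fact that an edge which is never sent must be covered in all later steps.

Let $\mu_v(t)$ be the fraction of steps $s\in\{t,\dots,W\}$ with $v\in C_s$. At step $t$, a vertex $v$ is in \emph{stage} $0$, $1$ or $2$ according as $\max_{t'\le t}\mu_v(t')$ lies in $[0,\frac37)$, $[\frac37,\frac47)$ or $[\frac47,1]$. Stages never decrease. Define $h_v(t)$ and $y_v(t)$ by the table
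\[
\begin{array}{l|ccc}
\text{stage of $v$ at step $t$}&0&1&2\\\hline
h_v(t)&0&1/6&5/6\\
y_v(t)\text{ if }v\notin C_t&0&1/6&5/6\\
y_v(t)\text{ if }v\in C_t&5/6&5/6&1
\end{array}
\]
Put $z_e=1-h_w(s)$ if $e\in M_s$ has owner $w$, and $z_e=0$ if the algorithm never sends $e$.

\begin{claim}
If the edge $e=uv$ has arrived by step $t$, then $z_e+y_u(t)+y_v(t)\ge1$.
\end{claim}
\begin{proof}
Suppose that $e\in M_s$ has owner $w$. If $s\le t$, then $y_w(t)\ge h_w(t)\ge h_w(s)$. If $s>t$, then $e\in G_t$, so an endpoint of $e$ lies in $C_t$ and has $y$-value at least $\frac56\ge h_w(s)$.

Suppose that $e$ is never sent. Then $e$ is covered by $C_t,\dots,C_W$, so $\mu_u(t)+\mu_v(t)\ge1$. Say $u\in C_t$. If $v$ is in stage $1$ or $2$, then $y_u(t)+y_v(t)\ge\frac56+\frac16$. Otherwise $\mu_u(t)>\frac47$, so $u$ is in stage $2$ and $y_u(t)=1$.
\end{proof}

The optimum sends each edge at most once and uses a matching in every step. Summing the claim over its edges gives
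\begin{equation}\label{eq:dual}
f(\cO)\le\sum_v\Big(\sum_ty_v(t)+\sum_{t:\,v\in C_t}(1-h_v(t))\Big).
\end{equation}
Fix $v$. Among the steps that it spends in stage $i$, let $a_i$ be the number with $v\in C_t$ and $b_i$ the number with $v\notin C_t$. If $v$ reaches stage at least $1$, then $\mu_v\ge\frac37$ in the first such step. Hence $b_1+b_2\le\frac43(a_1+a_2)$, and in the same way $b_2\le\frac34a_2$. Six times the contribution of $v$ to~\eqref{eq:dual} equals
\[
11a_0+10a_1+7a_2+(b_1+b_2)+4b_2\le\tfrac{34}{3}(a_0+a_1+a_2).
\]
The sum of $a_0+a_1+a_2$ over all vertices is $\sum_t|C_t|=\sum_t|M_t|$, and the lemma follows.
\end{proof}

In the next example the vertex cover alternates between the two sides of the switch. It grows geometrically while the phases become shorter.

\begin{lemma}
For every $\epsilon>0$ there are an input and a choice of maximum matchings $M_t$ with $\sum_t|M_t|\le(2-\sqrt2+\epsilon)f(\cO)$.
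\end{lemma}
\begin{proof}
Fix a rational $g>\sqrt2$ and an integer $m\ge1$. Choose $N$ so that $n_i=Ng^i$ and $\ell_i=Ng^{-i}$ are positive integers for $0\le i\le m+1$. Let $X_i$ consist of the first $n_i$ vertices of $A$ if $i$ is odd, and of $B$ if $i$ is even. Then $X_{i-1}\subseteq X_{i+1}$ and $|X_{i+1}\setminus X_{i-1}|=(g^2-1)n_{i-1}\ge n_{i-1}$.

There are $m$ phases, and phase $i$ has $\ell_i$ steps. In each of its steps the following edges arrive:
\begin{itemize}
\item for every $v\in X_i$, a \emph{private} edge from $v$ to a new vertex outside all the sets $X_j$;
\item a matching of $n_{i-1}$ \emph{cross} edges between $X_i$ and $X_{i+1}\setminus X_{i-1}$.
\end{itemize}
The endpoints of the cross edges in $X_i$ are taken in cyclic order. So each vertex of $X_i$ receives exactly $n_{i-1}\ell_i/n_i=\ell_{i+1}$ cross edges during the phase.

A cross edge of phase $j\le i$ joins $X_j$ to $X_{j+1}$, and one of these sets is contained in $X_i$. Hence, if all earlier private edges have been sent, $X_i$ covers the pending graph during phase $i$. The new private edges then form a maximum matching. Let the algorithm always choose it. It sends $\sum_in_i\ell_i=mN^2$ edges in total.

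Now consider the following schedule. In each step of phase $i$ it sends the new cross edges, together with the new private edges at the other vertices of $X_i$. Each vertex of $X_i$ is left with $\ell_{i+1}$ private edges. No edge arriving in phase $i+1$ touches $X_i$, so for $i<m$ all of them can also be sent during that phase. Therefore
\[
f(\cO)\ge mN^2+\sum_{i=1}^{m-1}n_i\ell_{i+1}=\Big(m+\frac{m-1}{g}\Big)N^2 .
\]
As $m\to\infty$ and $g\to\sqrt2$, the resulting bound on the ratio tends to $1/(1+1/\sqrt2)=2-\sqrt2$.
\end{proof}

\subsection{With Configuration Delay}
Now let $\delta\ge1$. To respond to new demand within the extra time, our algorithm uses configurations of length $O(k\delta)$. It therefore spends an $\Omega(1/k)$ fraction of its time switching, while the optimum may hold one matching throughout. We offset this loss by weighting the data on edges with a large backlog. Put
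\[
\eta=1/k\le1/9,\qquad P=2k\delta,\qquad L=4P+\delta .
\]

New data is \emph{loose} and has weight $1$ per unit. When an edge has $P$ units of pending loose data, the algorithm seals them into a \emph{bundle}. Half of the bundle gets weight $1+\eta$ per unit, and the other half gets weight $1-\eta$. Let $\psi_e(\alpha)$ be the largest weight of at most $\alpha$ units of the data currently pending on $e$. Algorithm~\ref{alg:main} repeatedly chooses the configuration of largest weight per unit of time.

\begin{algorithm}[ht]
\caption{Weighted Online Greedy}\label{alg:main}
\begin{algorithmic}[1]
\State \texttt{Input:} $\delta$, $k$, and $D_1,\dots,D_W$, revealed one per step.
\State $t\gets1$.
\While{$t\le W+2L$}
\State On every edge, seal bundles until less than $P$ loose data is pending.
\State Choose a matching $M$ and $\alpha\in\{1,\dots,4P\}$ maximizing $\sum_{e\in M}\psi_e(\alpha)/(\alpha+\delta)$.\label{line:choose}
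\State Run $(M,\alpha)$ from step $t$, sending on each $e\in M$ the data that attains $\psi_e(\alpha)$.
\State $t\gets t+\delta+\alpha$.
\EndWhile
\end{algorithmic}
\end{algorithm}

It suffices to store three totals per edge, one for each weight, and line~\ref{line:choose} takes $4P$ maximum weight matching computations. So the running time is polynomial. The last configuration ends by step $W+3L\le W+25k\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:alg}(i)]
The algorithm sends the heavier half of a bundle first. So if it sends $s$ units of a bundle in total, their weight is
\[
\Psi(s)=s+\eta\min\{s,P-s\}.
\]
Let $V\le(1+\eta)f(\cS)$ be the total weight sent. After the run, give every unit of data a \emph{credit} in $[0,1]$. Data sent while loose has credit $1$, and data that is neither sent nor sealed has credit $0$. In a bundle of which $s$ units were sent, all $P$ units have credit $(2s-\Psi(s))/P$. The total credit is $2f(\cS)-V$. The \emph{deficit} of a unit is one minus its credit. It remains to bound the deficit of the data sent by $\cO$.

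Cut $\cO$ into \emph{pieces}. A configuration with $\alpha\le4P$, including its set-up, is one piece. The transmission steps of a longer configuration are cut into intervals with lengths between $2P$ and $4P$, each of which is a piece. The pieces are disjoint intervals of at most $L$ steps. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:deficit}
Consider a piece with $\alpha$ steps of transmission, and let $d_e$ be the total deficit of the data that it sends on edge $e$. At every execution of line~\ref{line:choose} after the piece has ended:
\begin{enumerate}
\item[(a)] if $\alpha\le P/2$, then $d_e\le\psi_e(\alpha)$;
\item[(b)] $d_e\le(1-3\eta)\psi_e(\alpha)+6\eta\,\psi_e(\alpha/2)$;
\item[(c)] if $\alpha\ge2P$, then $d_e\le\frac{\alpha}{P/2+\delta}\,\psi_e(P/2)$.
\end{enumerate}
\end{lemma}

For a step $\tau$, let $\rho(\tau)$ be the maximum in line~\ref{line:choose} for the algorithm's configuration that occupies $\tau$. Then $\sum_\tau\rho(\tau)=V$. Fix a piece $I$ with matching $M^*$ and total deficit $d(I)=\sum_{e\in M^*}d_e$. Fix also a step $\tau$ in the shifted interval $I+2L$. The configuration occupying $\tau$ was chosen after step $\tau-L$, and hence after $I$ ended. At that moment
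\[
\sum_{e\in M^*}\psi_e(\alpha')\le\rho(\tau)(\alpha'+\delta)\qquad\text{for }\alpha'=1,\dots,4P .
\]
If $I$ is a whole configuration with $\alpha\le P/2$, part (a) gives $d(I)\le\rho(\tau)|I|$. If $I$ was cut from a longer configuration, part (c) gives the same bound. Otherwise $|I|=\alpha+\delta\ge(k+1)\delta$, and part (b) gives
\begin{align*}
d(I)&\le\rho(\tau)\big((1-3\eta)(\alpha+\delta)+6\eta(\lceil\alpha/2\rceil+\delta)\big)\\
&\le\rho(\tau)\big(|I|+3\eta(\delta+1)\big)\le\Big(1+\frac{6}{k(k+1)}\Big)\rho(\tau)|I| .
\end{align*}
Average over $\tau\in I+2L$ and sum over the pieces. Since the shifted intervals are disjoint,
\[
f(\cO)\le2f(\cS)-V+\Big(1+\frac{6}{k(k+1)}\Big)V\le\Big(2+\frac6{k^2}\Big)f(\cS).
\]
Hence $f(\cS)\ge(\frac12-\frac3{2k^2})f(\cO)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(ii)]
Run Algorithm~\ref{alg:main}, and let $F$ be the amount that it sends. After step $W+25k\delta$, run an optimal offline schedule for the remaining data and the remaining $T+\delta$ steps, where $T=\Delta-(25k+1)\delta\le W$.

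All the remaining data has arrived by then. If $\cO$ sends $o_e$ on an edge $e$ and Algorithm~\ref{alg:main} sends $F_e$, then at least $o_e-F_e$ remains on $e$. So repeating the configurations of $\cO$ on the remaining data would send at least $f(\cO)-F$ in $W$ steps. Arrange these steps in a cycle. By averaging, some $T$ consecutive steps carry at least a $T/W$ fraction of that amount. Adding at most $\delta$ steps of set-up in front turns them into a schedule. The algorithm therefore sends at least
\[
F+\frac TW\big(f(\cO)-F\big)=\Big(1-\frac TW\Big)F+\frac TWf(\cO)\ge\Big(\frac{W+T}{2W}-\frac3{2k^2}\Big)f(\cO).\qedhere
\]
\end{proof}

\appendix
\section{Missing Proofs}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:deficit}]
Fix the execution of line~\ref{line:choose}. All the data that the piece sends on $e$ has arrived by this moment. It consists of data that the algorithm has already sent while loose, an amount $c<P$ of pending loose data, and amounts $x_j\le P$ from bundles $j$ that are already sealed. Let $s_j$ be the amount of bundle $j$ that the algorithm sends during the entire run, and let $r_j=1-(2s_j-\Psi(s_j))/P$ be the bundle's deficit per unit. Then
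\[
c+\sum_jx_j\le\alpha\qquad\text{and}\qquad d_e\le c+\sum_jr_jx_j .
\]

Extend $\Psi$ by $\Psi(s)=P$ for $s\ge P$. It is concave and nondecreasing. At most $s_j$ units of bundle $j$ have been sent so far. By concavity, using capacity $x$ on this bundle now yields weight at least $g_j(x)=\Psi(s_j+x)-\Psi(s_j)$. Put $a_j=g_j(P)/P$ and $b_j=g_j(P/2)/(P/2)$. Again by concavity,
\[
g_j(x)\ge a_jx\quad(0\le x\le P),\qquad g_j(x)\ge b_jx\quad(0\le x\le P/2).
\]
With $\sigma=s_j/P$, direct computation gives
\[
\begin{array}{c|ccc}
&r_j&a_j&b_j\\\hline
\sigma\le1/2&1-(1-\eta)\sigma&1-(1+\eta)\sigma&1+\eta-4\eta\sigma\\
\sigma>1/2&(1+\eta)(1-\sigma)&(1-\eta)(1-\sigma)&2(1-\eta)(1-\sigma)
\end{array}
\]
The numerical inequalities below all follow from $\eta\le1/9$.

\medskip\noindent\emph{Part (a).} In both rows $b_j\ge r_j$. Since $x_j\le\alpha\le P/2$, we get $\psi_e(\alpha)\ge c+\sum_jb_jx_j\ge d_e$.

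\medskip\noindent\emph{Part (b).} Use capacities $c$ and $x_j$ on the loose data and the bundles, and then half of these capacities. This gives
\[
\psi_e(\alpha)\ge c+\sum_ja_jx_j,\qquad 2\psi_e(\alpha/2)\ge c+\sum_jb_jx_j .
\]
It suffices to check that $(1-3\eta)a_j+3\eta b_j\ge r_j$. In the first row the left side is $1+3\eta^2-(1-2\eta+9\eta^2)\sigma$, and $9\eta^2\le\eta$. In the second row it is $(1+2\eta-3\eta^2)(1-\sigma)$, and $3\eta^2\le\eta$.

\medskip\noindent\emph{Part (c).} Take a bundle with the largest $r_j$ and drop its index. If there is no bundle, put $\sigma=1$ and $r=b=0$. Let $\gamma=c/\alpha\le\frac12$, so that $d_e/\alpha\le\gamma+(1-\gamma)r$. Since $P/2+\delta=(1+\eta)P/2$, it suffices to prove
\begin{equation}\label{eq:long}
\frac{\psi_e(P/2)}{P/2}\ge(1+\eta)\big(\gamma+(1-\gamma)r\big).
\end{equation}

If $\sigma\le\frac12$, use the whole capacity $P/2$ on the bundle. The left side of~\eqref{eq:long} is at least $b=1+\eta-4\eta\sigma$. The right side is at most $(1+\eta)(1+r)/2=1+\eta-(1-\eta^2)\sigma/2$. The inequality follows from $4\eta\le(1-\eta^2)/2$.

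If $\sigma>\frac12$, use capacity $\gamma P\le c$ on the loose data and $(1-2\gamma)P/2$ on the bundle. The left side of~\eqref{eq:long} is at least $2\gamma+(1-2\gamma)b$. This bound and the right side are affine in $\gamma$, so we compare them at the endpoints. At $\gamma=0$ we need $b\ge(1+\eta)r$, which holds because $2(1-\eta)\ge(1+\eta)^2$. At $\gamma=\frac12$ we need $1\ge(1+\eta)(1+r)/2$, which holds because $r\le5/9$.
\end{proof}

\end{document}
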